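# Which Draft Tree Tolerates the Most Error? Exact Certificates for Multi-Step Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for speculative decoding is the least KL divergence between target and drafter at which a draft can be rejected. Sharma (2026) computed it for one decoding step and left successive drafts and dynamic trees open. We extend the exact certificate to whole trees, with the divergence summed along the decoded path. We give a closed form for every static tree. We then determine the largest certificate of any dynamic tree with $m$ sequences of depth $d$, and show that a beam search with an explicit score attains it. The largest factor by which dynamic trees can beat static trees is $\log_2\min(d,m)+O(1)$. The optimal score uses the target's sorted probabilities. For greedy acceptance, a builder that does not know them loses a factor $O(\log m)$ using $O(m\log m)$ sequences, and this loss is necessary. Finally, when only the average divergence is bounded, we determine the best guaranteed number of greedy tokens per target call up to an additive constant.

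## 1 Introduction

Speculative decoding saves calls to a large target model by letting it check many guesses of a cheap drafter at once (Leviathan et al., 2023; Chen et al., 2023). The guesses often form a tree whose shape is chosen from the drafter's probabilities. Since drafters are commonly trained with a KL loss, it is natural to ask how much of this loss a tree can absorb.

Sharma (2026) answers this question at a fixed prefix. Theorem 4.4 of that paper gives the exact certificate for one candidate under a relaxed criterion, and Theorem 5.1 gives it for $m$ candidates under the strict greedy criterion. The paper closes by asking about successive drafts and dynamic trees.

Two difficulties appear beyond one step. The drafter's error can be concentrated at one depth or spread over many. Moreover, a dynamic tree can be misled by the drafter's behavior at prefixes that are never decoded, where the loss places no constraint on it.

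We prove the following results.

- **Static trees.** We give the exact certificate of every static tree, at every depth and for every level-set criterion (Theorem 4.4). Both exact certificates of Sharma (2026) are special cases at depth one.
- **Dynamic trees.** We find the largest certificate of any tree builder with $m$ sequences, and a beam search that attains it (Theorem 5.2). It is at most $\log_2\min(d,m)+13$ times the best static certificate, and the ratio can reach $\log_2\min(d,m)-1$ (Theorem 5.5).
- **Unknown targets.** For greedy acceptance, a builder with $O(m\log m)$ sequences that does not know the target's probabilities comes within a factor $O(\log m)$ of the optimum. No budget independent of the depth improves this order (Theorems 6.2 and 6.3).
- **Successive drafts.** If the divergence averages at most $\epsilon$ per token, the best guaranteed speed of greedy decoding is $\log(m+1)/\mathcal E(\epsilon)+O(1)$ tokens per call. Here $\mathcal E$ is given by a one-step optimization (Theorem 7.1).

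## 2 Related Works

**Architectural variants.** SpecInfer verifies token trees (Miao et al., 2024), and Sequoia optimizes a static shape from acceptance statistics indexed by rank (Chen et al., 2024). EAGLE-2 and DDTree select nodes dynamically by draft probability (Li et al., 2024; Ringel and Romano, 2026). Our optimal builder expands layer by layer, as EAGLE-2 does, but uses a different score.

**Acceptance criteria.** Medusa accepts tokens above an entropy-dependent threshold (Cai et al., 2024). Sharma (2026) observed that this rule, like the greedy, additive, multiplicative and top-$m$ rules, rejects a lower level set of the target distribution. We take this viewpoint and the notion of a certificate from that paper, which is the closest to ours.

**Theoretical analysis.** Yin et al. (2024) analyze rejections in exact sampling. Kobus and Gündüz (2025) connect draft trees with Tunstall codes. Pankratov and Alistarh (2026) and Pan (2026) obtain acceptance lengths equal, to first order, to the logarithm of the budget divided by an entropy or cross-entropy. Our Theorem 7.1 has a similar form, but it optimizes over all builders against a worst case constrained by KL divergence. In generative retrieval, Chen et al. (2026) use Pinsker's inequality to give a sufficient condition for a prefix to survive beam search.

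**Classical tools.** Lemma 4.1 is the discrete estimator of Grenander (1956). The minimax step in Lemma 5.1 follows the usual proof of the redundancy–capacity theorem. The comparisons of KL and Hellinger distances in the appendix are of a standard kind (Birgé and Massart, 1998). Section 7 uses the threshold trees of Tunstall and Khodak (see Drmota et al., 2010), and $\mathcal E$ is a variant of the entropy trade-off of Witsenhausen and Wyner (1975).

## 3 Preliminaries

### 3.1 Targets and Drafters

The vocabulary $V$ has $K\ge2$ tokens. Logarithms are natural unless marked, $H$ is entropy, and $0\cdot\infty=0$. A vector is *sorted* if its entries are non-increasing. Probability vectors may have zero entries.

At each prefix $h$, the target supplies a distribution $p_h$ and an accepted set consisting of its $a$ most probable tokens, where $1\le a<K$. Its *profile* at $h$ is $(\pi,a)$, where $\pi$ is the sorted vector of its probabilities. This covers the level-set criteria above. Strict greedy acceptance is the case $a=1$.

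The drafter supplies a distribution $q_h$ and a ranking of $V$ by non-increasing draft probability. Both models may break ties arbitrarily. The *offset* of a token is the number of tokens that the drafter ranks ahead of it. For a given drafter, we identify token sequences with their sequences of offsets.

The *reference path* $y_1,\dots,y_d$ takes the highest-ranked accepted token at each step. Its divergence is
$$
D:=\sum_{i=1}^d \mathrm{KL}(p_{y_{<i}}\Vert q_{y_{<i}}).
$$
Under strict greedy acceptance, the reference path is the target's greedy output, and $D$ is the distillation loss on that output.

### 3.2 Tree Builders and Certificates

A *builder with budget $m$* maps a drafter to at most $m$ sequences in $V^d$. Their prefixes form the draft tree. The builder *succeeds* if one of these sequences is the reference path. It is *static* if it always returns the same set of offset sequences.

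Under strict greedy acceptance, success means exactly that $d$ tokens are accepted. The same holds under relaxed criteria when each node's children are its top-ranked tokens and the verifier moves to the first acceptable child. For a relaxed verifier that searches all branches, success is a sufficient condition.

Fix profiles $(\pi_i,a_i)$ for $i=1,\dots,d$. The *certificate* $R(\mathsf B)$ of a builder $\mathsf B$ is the infimum of $D$ over target–drafter pairs that have these profiles along the reference path and on which $\mathsf B$ fails. Thus $D<R(\mathsf B)$ guarantees success.

When $d=1$, or when all $a_i=1$, any two such targets agree along their reference paths after renaming tokens at each prefix. In these cases, holding the target fixed does not change the certificate of a builder that ignores token names. Our definition therefore extends that of Sharma (2026).

The offsets of the reference path lie in
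$$
\mathcal T:=\prod_{i=1}^d\{0,\dots,K-a_i\}.
$$
For $1\le m<|\mathcal T|$, let $R^{\rm stat}(m)$ and $R^{\rm dyn}(m)$ be the largest certificates of static and of arbitrary builders with budget $m$. These builders may depend on the profiles. Section 6 removes this dependence.

## 4 Static Tree Acceptance

### 4.1 Setup

For a profile $(\pi,a)$ and $0\le t\le K-a$, move the $t$ most probable rejected entries to the front:
$$
\pi^{[t]}:=\bigl(\pi(a+1),\dots,\pi(a+t),\ \pi(1),\dots,\pi(a),\ \pi(a+t+1),\dots,\pi(K)\bigr).
$$
Throughout, $u$ denotes a sorted probability vector. Define
$$
c(u,t):=\mathrm{KL}(\pi^{[t]}\Vert u),\qquad \rho(t):=\min_u c(u,t).
$$
In particular, $\rho(0)=c(\pi,0)=0$. A subscript $i$ on such a quantity refers to the profile at depth $i$.

For a probability vector $x$, let $\bar x$ be the vector of slopes of the least concave majorant of its partial sums on $\{0,\dots,K\}$. This is a sorted probability vector that depends continuously on $x$.

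We say that $x$ *dominates* a probability vector $x'$ if each partial sum of $x$ is at least that of $x'$. Since $-\log u(k)$ is non-decreasing in $k$, domination implies
$$
-\sum_k x(k)\log u(k)\le-\sum_k x'(k)\log u(k). \tag{1}
$$

### 4.2 Exact Certificate for Static Trees

**Lemma 4.1 (Sorted minimizer).** *The minimum of $-\sum_kx(k)\log u(k)$ over sorted $u$ is $H(\bar x)$, attained at $u=\bar x$.*

*Proof.* Since $\bar x$ dominates $x$, the objective is at least $-\sum_k\bar x(k)\log u(k)\ge H(\bar x)$. The vector $\bar x$ is obtained by averaging $x$ over consecutive blocks, so equality holds at $u=\bar x$. ∎

**Lemma 4.2 (Cheapest target).** *Suppose the drafter has sorted vector $u$. Among targets with profile $(\pi,a)$ whose first accepted token has offset $t$, the least divergence is $c(u,t)$. Both $c(u,t)$ and $\rho(t)$ are non-decreasing in $t$.*

*Proof.* List the target's probabilities in draft order as $x$, and suppose that the first $t$ tokens are rejected. We check that $\pi^{[t]}$ dominates $x$.

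For $k\le t$, the first $k$ entries of $x$ sum to at most $\pi(a+1)+\dots+\pi(a+k)$. For $t<k\le t+a$, the further $k-t$ entries sum to at most $\pi(1)+\dots+\pi(k-t)$. For $k>t+a$, the first $k$ entries of $\pi^{[t]}$ are the $k$ largest entries of $\pi$.

The two vectors have equal entropy, so (1) gives $\mathrm{KL}(x\Vert u)\ge c(u,t)$. Equality holds for the target $\pi^{[t]}$ that accepts positions $t+1,\dots,t+a$. Taking $x=\pi^{[t+1]}$ proves monotonicity. ∎

**Lemma 4.3 (One-step cost).** *For $t\ge1$, let $r$ be the unique solution of*
$$
\sum_{k=1}^{a}(\pi(k)-r)_+=\sum_{k=a+1}^{a+t}(r-\pi(k))_+, \tag{2}
$$
*and let $I:=\{k\le a:\pi(k)>r\}\cup\{a<k\le a+t:\pi(k)<r\}$. Then*
$$
\rho(t)=\sum_{k\in I}\pi(k)\log\frac{\pi(k)}r\ \le\ \log\bigl(1+t\,\pi(1)\bigr).
$$

*Proof.* The left side of (2) minus the right side is continuous and strictly decreasing in $r$. It is non-negative at $\pi(a+t)$ and non-positive at $\pi(1)$, so its unique root lies between them.

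In $\pi^{[t]}$, the entries indexed by $I$ are consecutive, and those below $r$ come first. Replace all of them by $r$, which preserves their sum by (2). Earlier entries are at least $r$ and later entries are at most $r$, so the resulting vector is sorted. It dominates $\pi^{[t]}$, and the partial sums agree outside the replaced block. It is therefore $\overline{\pi^{[t]}}$, and Lemma 4.1 gives the formula.

For the bound, let $z(k):=\pi(\max(1,k-t))$. This vector is sorted, is entrywise at least $\pi^{[t]}$, and has sum at most $1+t\pi(1)$. Take $u$ proportional to $z$. ∎

**Theorem 4.4 (Exact static certificate).** *The static builder with offset set $S\subsetneq\mathcal T$ has certificate*
$$
\min_{\mathbf t\in\mathcal T\setminus S}\ \sum_{i=1}^d\rho_i(t_i).
$$
*Consequently, $R^{\rm stat}(m)$ is the $(m+1)$-th smallest of these sums over $\mathcal T$, counted with multiplicity.*

*Proof.* If the builder fails, the reference path has offsets $\mathbf t\notin S$. Lemma 4.2 then gives $D\ge\sum_i\rho_i(t_i)$.

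Conversely, fix $\mathbf t\in\mathcal T\setminus S$. At depth $i$, give the drafter the vector $\overline{\pi_i^{[t_i]}}$ and use the cheapest target of Lemma 4.2. The reference path has offsets $\mathbf t$, and equality holds. Finally, an optimal $S$ consists of the $m$ sequences with the smallest sums. ∎

For top-$m$ drafting at depth one, the certificate is $\rho(m)$. When $I$ is nonempty, (2) gives $r=s/|I|$ with $s=\sum_{k\in I}\pi(k)$, so
$$
\rho(m)=s\cdot\mathrm{KL}\bigl(\pi|_I/s\,\Vert\,\mathrm{Unif}(I)\bigr).
$$
The case $m=1$ is the formula in Sharma's Theorem 4.4, and the case $a=1$ is Sharma's Theorem 5.1.

## 5 Dynamic Tree Acceptance

### 5.1 Setup and Notation

Given a drafter, the *score* of an offset sequence $(t_1,\dots,t_j)$ with $t_i\le K-a_i$ is
$$
\sum_{i=1}^j c_i(u_i,t_i),
$$
where $u_i$ is the sorted draft vector after $(t_1,\dots,t_{i-1})$. By Lemma 4.2, this is the least divergence under which the sequence can be the reference path.

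The *certificate beam* starts from the empty sequence. At each depth it extends every retained sequence by all admissible offsets and keeps the $m$ extensions of smallest score, or all of them if there are fewer. Ties are broken lexicographically in the offsets. The beam evaluates the drafter at no more than $1+(d-1)m$ prefixes.

For a distribution $\nu$ on offsets, Lemma 4.1 gives
$$
\Psi(\nu):=\min_u\sum_t\nu(t)c(u,t)=H\Bigl(\overline{\textstyle\sum_t\nu(t)\pi^{[t]}}\Bigr)-H(\pi). \tag{3}
$$
Set $F_{d+1}(1):=0$ and $F_{d+1}(n):=\infty$ for $n\ge2$. For $i=d,\dots,1$, define
$$
F_i(n):=\min_{\substack{0\le k\le K-a_i\\ n_0+\dots+n_k=n}}\ \max_{\nu}\ \Bigl[\Psi_i(\nu)+\sum_{t=0}^k\nu(t)F_{i+1}(n_t)\Bigr]. \tag{4}
$$
Here the $n_t$ are positive integers, and $\nu$ ranges over distributions on $\{0,\dots,k\}$. Each inner problem with finite data is a concave maximization.

### 5.2 Exact Certificate for Dynamic Trees

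**Lemma 5.1 (Worst drafter).** *The minimum over drafters of the $n$-th smallest score of a sequence at depths $i,\dots,d$ is attained and equals $F_i(n)$. This score is taken to be infinite if there are fewer than $n$ sequences.*

*Proof.* We use backward induction, the case $i=d+1$ being immediate.

Group $n$ distinct sequences by their first offsets $s_0<\dots<s_k$, with group sizes $n_0,\dots,n_k$. Since $s_t\ge t$, we have $c_i(u,s_t)\ge c_i(u,t)$. By induction, the largest of the $n$ scores is therefore at least
$$
\min_u\max_{0\le t\le k}\bigl[c_i(u,t)+F_{i+1}(n_t)\bigr]. \tag{5}
$$
The minimum exists by lower semicontinuity. Conversely, use a minimizing $u$ at the root, and place the optimal drafter for $n_t$ below offset $t$. These subtrees are disjoint, so if (5) is finite we obtain $n$ sequences with score at most (5).

It remains to identify (5) with the maximum in (4). Both are infinite if some $F_{i+1}(n_t)$ is. Otherwise we use the minimax identity
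$$
\inf_u\max_tf_t(u)=\max_\nu\inf_u\sum_t\nu(t)f_t(u),
$$
which holds for finitely many real convex functions on a convex set. We apply it on the positive sorted vectors. This restriction changes neither infimum, because mixing $u$ with weight $\eta$ of the uniform vector raises each cost by at most $-\log(1-\eta)$. Now (3) completes the proof. ∎

**Theorem 5.2 (Exact dynamic certificate).** *For all profiles, depths and budgets $1\le m<|\mathcal T|$,*
$$
R^{\rm dyn}(m)=F_1(m+1).
$$
*The certificate beam attains this value. It is thus optimal even among builders that inspect the drafter at every prefix.*

*Proof.* By Lemma 5.1, some drafter has $m+1$ sequences of score at most $F_1(m+1)$. Any builder omits one of them. Place the cheapest targets of Lemma 4.2 along the omitted sequence. It becomes the reference path, and the builder fails with $D\le F_1(m+1)$.

Conversely, suppose that the beam fails and first drops the reference path at depth $j$. The dropped prefix has score at most $D$, and hence so do the $m$ retained prefixes. Modify the drafter to have sorted vector $\pi_i$ at every depth $i>j$. Extending these $m+1$ prefixes by zero offsets now costs nothing. The modified drafter thus has $m+1$ full sequences of score at most $D$, and Lemma 5.1 gives $D\ge F_1(m+1)$. ∎

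For strict greedy acceptance and positive $u$, the score has a simple form. Since $\pi^{[k-1]}$ and $\pi^{[k]}$ differ by one adjacent swap,
$$
c(u,t)=\mathrm{KL}(\pi\Vert u)+\sum_{k=1}^t\bigl(\pi(1)-\pi(k+1)\bigr)\log\frac{u(k)}{u(k+1)}.
$$
Each gap between consecutive draft logits is weighted by a target margin.

Ranking by draft probability can be much worse. Take a constant greedy profile with $\pi(1)>\pi(2)>m\,\pi(1)^d$ and $K\ge m$. Let the drafter be exact on the greedy path. Below the second token at the root, let it split its mass equally among $m$ sequences. The $m$ most probable draft sequences then omit the greedy path, although $D=0$. By contrast, $R^{\rm dyn}(m)\ge\rho(1)>0$.

### 5.3 General Upper Bound

**Corollary 5.3 (Ceiling for all builders).** *For each depth $i$ with $m\le K-a_i$,*
$$
R^{\rm dyn}(m)\le\rho_i(m)\le\log\bigl(1+m\,\pi_i(1)\bigr).
$$
*If all profiles are point masses with $a_i=1$, then $R^{\rm dyn}(m)\ge\log(m+1)$, with equality when $K>m$.*

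*Proof.* Use the draft vector $\overline{\pi_i^{[m]}}$ at depth $i$ and $\pi_j$ at every other depth $j$. The sequences with $t_i\le m$ and all other offsets zero have score at most $\rho_i(m)$. Apply Lemma 5.1, Theorem 5.2 and Lemma 4.3.

For point masses, the score is minus the logarithm of the draft probability. Among $m+1$ distinct sequences, one has probability at most $1/(m+1)$. ∎

This refines the $\log(m+1)$ ceiling of Sharma (2026) and extends it to all builders and depths. For point masses and $K>b$, the full $b$-ary tree considered there has certificate $\log(b+1)$. With the same $b^d$ sequences, the beam certifies at least $\log(b^d+1)$.

### 5.4 Dynamic Versus Static Trees

The static optimum faces a different worst drafter for each omitted sequence. To bound the dynamic optimum, we need one drafter that is nearly worst for all of them. We use
$$
\phi(x,y):=x\log(x/y)-x+y,
$$
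whose elementary properties are proved in the appendix.

**Lemma 5.4 (One drafter for all offsets).** *For every profile, $\epsilon\ge0$ and $0<\alpha\le1/2$, there is a sorted $u$ such that*
$$
c(u,t)\le\bigl(\log_2(1/\alpha)+10\bigr)\rho(t)+4\alpha\epsilon\qquad\text{whenever }\rho(t)\le\epsilon.
$$

*Proof.* For $j\ge0$, let $t_j$ be the largest offset with $\rho(t_j)\le2^{-j}\epsilon$, and let $v_j:=\overline{\pi^{[t_j]}}$. By Lemma 4.2,
$$
c(v_j,t)\le2^{-j}\epsilon\qquad(0\le t\le t_j). \tag{6}
$$
Define the sorted vector
$$
z(k):=\max\bigl(\pi(k),\ \alpha\max_jv_j(k)\bigr),
$$
and let $u$ be its normalization. Lemma A.1(a) gives $(\alpha y-x)_+\le2\alpha(y/2-x)_+\le2\alpha\phi(x,y)$. Hence (6) with $t=0$ yields
$$
\sum_k\bigl(z(k)-\pi(k)\bigr)\le2\alpha\sum_{j\ge0}\mathrm{KL}(\pi\Vert v_j)\le4\alpha\epsilon. \tag{7}
$$

Fix $t$ with $\rho(t)\le\epsilon$ and put $x:=\pi^{[t]}$. If $\rho(t)=0$, then $x$ is sorted and equals $\pi$, so $c(u,t)\le\log\sum_kz(k)\le4\alpha\epsilon$.

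Otherwise choose $j$ with $2^{-j-1}\epsilon<\rho(t)\le2^{-j}\epsilon$ and put $v:=v_j$. By (6), $\mathrm{KL}(x\Vert v)\le2\rho(t)$. By Lemma A.1(d), $c(u,t)\le\sum_k\phi(x(k),z(k))$. We bound each term, suppressing the index $k$.

If $z<x$, set $y:=\max(z,\alpha x/e)$, so that $\pi\le y\le x$. Since $z\ge\alpha v$, we have $\log(y/z)\le(\log(x/(ev)))_+$. Lemma A.1(a,b) then gives
$$
\phi(x,z)\le\phi(x,y)+x\log\frac yz\le\Bigl(3+\log\frac1\alpha\Bigr)(\sqrt x-\sqrt\pi)_+^2+\phi(x,v).
$$
If $z\ge x$, Lemma A.1(c) gives
$$
\phi(x,z)\le2(\sqrt\pi-\sqrt x)_+^2+z-\pi.
$$
Summing over $k$ and using Lemma A.2 and (7),
$$
c(u,t)\le\frac{5+\log(1/\alpha)}{\log2}\,\rho(t)+2\rho(t)+4\alpha\epsilon.
$$
The claim follows from $5/\log2+2<10$. ∎

**Theorem 5.5 (Sharp gain from adaptivity).** *Let $\ell:=\min(d,m)$. For all profiles,*
$$
R^{\rm stat}(m)\le R^{\rm dyn}(m)\le(\log_2\ell+13)\,R^{\rm stat}(m).
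$$
*For every $d$ and $m$, there are a vocabulary and strict greedy profiles with $R^{\rm stat}(m)>0$ and*
$$
R^{\rm dyn}(m)\ge(\log_2\ell-1)\,R^{\rm stat}(m).
$$

*Proof.* The first inequality holds by definition. Put $\epsilon:=R^{\rm stat}(m)$. The set of sequences with $\sum_i\rho_i(t_i)\le\epsilon$ has at least $m+1$ elements and is closed under decreasing coordinates. Deleting maximal elements leaves a set $S$ of size $m+1$ with the same closure property.

Call a depth *active* if some member of $S$ has a nonzero offset there. Each active depth contributes a unit vector to $S$, so at most $\ell$ depths are active. At these depths use Lemma 5.4 with $\alpha=1/(2\ell)$, and elsewhere use $\pi_i$. Every member of $S$ then has score at most
$$
(\log_2\ell+11)\epsilon+4\alpha\ell\epsilon=(\log_2\ell+13)\epsilon.
$$
Lemma 5.1 and Theorem 5.2 give the upper bound.

For sharpness, the case $d=1$ is trivial. If $m\le d$, take point masses at every depth. Then $\rho_i(t)=\log(t+1)$, so $R^{\rm stat}(m)=\log2$, while $R^{\rm dyn}(m)\ge\log(m+1)$.

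If $m>d\ge2$, let $K:=\lceil(m+1)/d\rceil$. Take a uniform profile at depth one and point masses afterwards. Exactly $K\le m$ sequences have static cost zero, and $Kd\ge m+1$ have static cost at most $\log2$. Again $R^{\rm stat}(m)=\log2$. Among any $m+1$ sequences, at least $(m+1)/K\ge d/2$ share their first token. One of these has conditional draft probability at most $2/d$, and hence score at least $\log(d/2)$. ∎

Both certificates are continuous in the probability vectors, by Theorem 4.4 and equations (3) and (4). The examples can therefore be given full support and unique modes at arbitrarily small loss.

## 6 Acceptance for an Unknown Target

### 6.1 Setup

We now restrict to strict greedy acceptance. The builder knows $m$ and a loss bound $\epsilon>0$, but not the profiles. Define
$$
\Delta(u,t):=\bigl(\sqrt{u(1)}-\sqrt{u(t+1)}\bigr)^2.
$$
For $\lambda\ge0$, let $\mu_\lambda$ be the following law on sequences. At a prefix with sorted draft vector $u$, it chooses among the offsets with $\Delta(u,t)\le2\epsilon$, with probability proportional to $\exp(-\lambda\Delta(u,t)/(2\epsilon))$.

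The *universal builder* returns every sequence that has $\mu_j$-probability at least $1/(6m)$ for some $j\in\{0,\dots,\lceil\log(2m)\rceil\}$. Its budget is at most $6m(2+\log(2m))$.

### 6.2 Lower Bound on the Certificate

**Lemma 6.1 (Square-root margins).** *If $m+1$ offset sequences satisfy $\sum_i\Delta(\pi_i,t_i)\le\eta$, then $R^{\rm dyn}(m)\le(5+\log(4m))\eta$.*

*Proof.* As before, take the sequences to form a set $S$ closed under decreasing coordinates. Let $b_i$ be the largest offset at depth $i$ in $S$. Counting the members of $S$ on the coordinate axes gives $\sum_ib_i\le m$.

Define $z_i(k):=\max(\pi_i(k),\pi_i(1)/(4m))$ for $k\le b_i+1$, and $z_i(k):=\pi_i(k)$ otherwise. This vector is sorted. If $z_i(k)>\pi_i(k)$, then $\pi_i(k)<\pi_i(1)/4$, so
$$
\pi_i(1)\le4\Delta(\pi_i,k-1)\le4\eta.
$$
Each raised entry thus gains at most $\eta/m$, and the mass added over all depths is at most $\eta$.

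Let the drafter normalize $z_i$ at depth $i$, and bound the cost of an offset $t\le b_i$ by Lemma A.1(d). By part (b) of that lemma, position $t+1$ contributes at most $(2+\log(4m))\Delta(\pi_i,t)$. By part (c), the other positions contribute at most the added mass plus
$$
2\sum_{k=1}^t\bigl(\sqrt{\pi_i(k)}-\sqrt{\pi_i(k+1)}\bigr)^2\le2\Delta(\pi_i,t).
$$
Every member of $S$ therefore has score at most $(5+\log(4m))\eta$. ∎

**Theorem 6.2 (Universal builder).** *The universal builder succeeds whenever*
$$
D\le\epsilon<\frac{R^{\rm dyn}(m)}{36\,(5+\log(4m))},
$$
*where $R^{\rm dyn}(m)$ is computed from the target's actual profiles.*

*Proof.* Let $u_i$, $t_i^*$ and $D_i$ be the sorted draft vector, the offset and the divergence at depth $i$ of the greedy path. By Lemma A.1(a), $\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2\le\mathrm{KL}(p\Vert q)$. A difference of two square-root coordinates therefore changes by at most $\sqrt{2\mathrm{KL}(p\Vert q)}$ between $p$ and $q$.

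The target gives its greedy token at least as much mass as the drafter's first token. Also $\mathrm{KL}(\pi_i\Vert u_i)\le D_i$ by Lemma 4.2. These two facts give, respectively,
$$
\Delta(u_i,t_i^*)\le2D_i,\qquad \Delta(\pi_i,t)\le2\Delta(u_i,t)+4D_i.
$$
Hold the $u_i$ fixed and put $X(\mathbf t):=\sum_i\Delta(u_i,t_i)/(2\epsilon)$. Then $X(\mathbf t^*)\le1$. Moreover, $X(\mathbf t)\le8$ implies $\sum_i\Delta(\pi_i,t_i)\le36\epsilon$. By Lemma 6.1, at most $m$ sequences have $X\le8$.

Let $P_\lambda(\mathbf t):=e^{-\lambda X(\mathbf t)}/Z(\lambda)$ be the product law on the sequences for which every summand of $X$ is at most $1$. Then $Z(\lambda)\ge1$ and $P_\lambda(\mathbf t^*)=\mu_\lambda(\mathbf t^*)$. We claim that
$$
e^\lambda Z(\lambda)\le2m\quad\text{for some }\lambda\ge0. \tag{8}
$$
If the mean of $X$ under $P_0$ is at most $4$, Markov's inequality gives $1/2\le P_0(X\le8)\le m/Z(0)$.

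Otherwise choose $\lambda$ for which the mean is $4$. This is possible because the mean is continuous in $\lambda$ and tends to zero. The summands are independent and lie in $[0,1]$, so the variance is at most $4$. Chebyshev's inequality gives
$$
1/2\le P_\lambda(1\le X\le8)\le me^{-\lambda}/Z(\lambda),
$$
which proves (8).

By (8), $\lambda\le\log(2m)$. For $j:=\lceil\lambda\rceil$, monotonicity of $Z$ gives
$$
\mu_j(\mathbf t^*)\ge e^{-j}/Z(j)\ge1/(2em)\ge1/(6m).
$$
The greedy path is therefore in the tree. ∎

We have not optimized the constants. When $K>m$, Corollary 5.3 confines this guarantee to $\epsilon<1/36$, so it concerns accurate drafters on paths with small margins.

### 6.3 Upper Bound on the Certificate

The logarithmic loss cannot be avoided by any budget that is independent of $d$.

**Theorem 6.3 (Necessity of the logarithm).** *Let $K\ge257$, $m=K^2$ and $d\ge3$. A single builder that succeeds whenever $D\le\log2$ and $R^{\rm dyn}(m)>\frac1{18}\log m$ has budget at least $d$.*

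*Proof.* Give the drafter the vector
$$
\pi:=\Bigl(\tfrac12,\tfrac1{2(K-1)},\dots,\tfrac1{2(K-1)}\Bigr)
$$
at every prefix. Let the target agree with it except at one depth, where the target is uniform and its greedy token has offset $1$. The $d$ choices of that depth give $d$ distinct greedy paths, each with $D\le\log2$. It suffices to show that each target has $R^{\rm dyn}(m)>\eta:=\frac19\log K$.

Consider the profile $\pi$ and any sorted $u$, and let $J:=\{t\ge1:c(u,t)\le\eta\}$. For $t\ge1$, merging all positions other than $t+1$ gives $c(u,t)\ge\frac12\log\frac1{4u(t+1)}$. For $t\in J$ it follows that
$$
u(t+1)\ge\tfrac14K^{-2/9}\ge4\pi(t+1).
$$
Put $w:=\sum_{t\in J}u(t+1)$. The bound $\phi(x,y)\ge y/2-x$ then gives $c(u,0)\ge w/4$.

By Lemma A.2, $c(u,t)\ge\rho(1)\ge\frac{\log2}2(15/16)^2>0.3$ for $t\ge1$. Hence $e^{-9c(u,t)}\le4e^{-2.1}u(t+1)\le u(t+1)/2$, and
$$
\sum_{t\in\{0\}\cup J}e^{-9c(u,t)}\le e^{-9w/4}+w/2\le1.
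$$
At the uniform depth, the corresponding sum is at most $K$.

For any drafter, the sum of $e^{-9\,\mathrm{score}}$ over sequences of score at most $\eta$ is thus at most $K$. There are at most $Ke^{9\eta}=m$ such sequences. Lemma 5.1 and Theorem 5.2 give $R^{\rm dyn}(m)>\eta$. ∎

## 7 Guaranteed Acceptance Lengths

### 7.1 Setup

We now generate $n$ greedy tokens by successive drafts. In each call, a *decoder* submits a finite tree with at most $m$ leaves and sees the target's outputs at its nodes. It emits the longest greedy path in the tree, followed by one more greedy token. The tree may depend on the whole drafter and on all earlier calls.

Let $\Pi$ be a nonempty compact set of sorted probability vectors, for example all those with margin $\pi(1)-\pi(2)\ge\gamma$. A target–drafter pair is *$\epsilon$-admissible* if its first $n$ greedy profiles lie in $\Pi$ and the corresponding divergences sum to at most $n\epsilon$. No bound is imposed on individual steps.

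Define
$$
c_\Pi(u,t):=\min_{\pi\in\Pi}\mathrm{KL}(\pi^{[t]}\Vert u),\qquad \Psi_\Pi(\nu):=\min_u\sum_{t=0}^{K-1}\nu(t)c_\Pi(u,t).
$$
By Lemma 4.1, $\Psi_\Pi(\nu)$ is the minimum over $\sigma_0,\dots,\sigma_{K-1}\in\Pi$ of
$$
H\Bigl(\overline{\textstyle\sum_t\nu(t)\sigma_t^{[t]}}\Bigr)-\sum_t\nu(t)H(\sigma_t).
$$
It is therefore attained, finite and continuous in $\nu$. Let
$$
\mathcal E(\epsilon):=\max\bigl\{\theta H(\nu)+(1-\theta)H(\nu'):\ \theta\Psi_\Pi(\nu)+(1-\theta)\Psi_\Pi(\nu')\le\epsilon\bigr\}, \tag{9}
$$
where $\theta\in[0,1]$ and $\nu,\nu'$ are distributions on offsets.

By Fenchel's refinement of Carathéodory's theorem, every point in the convex hull of a compact connected planar set is a mixture of two points of that set. Applying this to the pairs $(\Psi_\Pi(\nu),H(\nu))$ shows that $\mathcal E$ is concave. It is also non-decreasing. It is positive for $\epsilon>0$, since we may take $\nu$ uniform, $\nu'$ concentrated at zero and $\theta$ small.

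### 7.2 Optimal Number of Target Calls

**Theorem 7.1 (Successive drafts).** *Fix $\Pi$ and $\epsilon>0$. There is a constant $C=C(\Pi,\epsilon)$ such that the following hold for every $m\ge1$.*

*(i) Some decoder makes at most $1+n\mathcal E(\epsilon)/\log(m+1)$ calls on every $\epsilon$-admissible pair.*

*(ii) As $n\to\infty$, every decoder, even a randomized one, makes at least*
$$
(1-o(1))\,\frac{n\,\mathcal E(\epsilon)}{\log(m+1)+C}
$$
*calls in expectation on some $\epsilon$-admissible pair.*

*Proof.* (i) Let $\lambda\ge0$ be a supergradient of $\mathcal E$ at $\epsilon$, and put $\kappa:=\mathcal E(\epsilon)-\lambda\epsilon$. For every $\nu$,
$$
H(\nu)\le\mathcal E(\Psi_\Pi(\nu))\le\kappa+\lambda\Psi_\Pi(\nu).
$$
At a prefix with sorted draft vector $u$, give offset $t$ the weight $\exp(-\kappa-\lambda c_\Pi(u,t))$, or zero if the cost is infinite. These weights sum to at most one. Indeed, if they are not all zero and $\nu$ is their normalization, the logarithm of their sum is
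$$
H(\nu)-\kappa-\lambda\sum_t\nu(t)c_\Pi(u,t)\le0.
$$

Multiply weights along paths. In each call, submit all continuations of weight greater than $1/(m+1)$ that do not pass position $n$. The weights of the leaves sum to at most one, so there are at most $m$ leaves.

Every call except the last emits a word of weight at most $1/(m+1)$. The whole output has weight at least $e^{-n\kappa-\lambda n\epsilon}=e^{-n\mathcal E(\epsilon)}$. Comparing the two proves (i).

(ii) We construct a random target. Take $\theta,\nu,\nu'$ optimal in (9). Set $\nu_i:=\nu$ if $\lfloor i\theta\rfloor>\lfloor(i-1)\theta\rfloor$, and $\nu_i:=\nu'$ otherwise. Any $l$ consecutive laws $\nu_i$ have total entropy at least $l\mathcal E(\epsilon)-\log K$.

Let $n':=n-\lceil n^{2/3}\rceil$. At each position $i\le n'$, the drafter uses a vector $u_i$ attaining $\Psi_\Pi(\nu_i)$. Draw the greedy offsets $t_i\sim\nu_i$ independently, and on the greedy path use targets attaining $c_\Pi(u_i,t_i)$. Off this path, the target equals the drafter. After position $n'$, both use one fixed member of $\Pi$.

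The total divergence is a sum of bounded independent variables, and its mean is at most $n'\epsilon+O(1)$. By Chebyshev's inequality, the pair is $\epsilon$-admissible with probability $1-o(1)$.

A call reveals no offsets beyond those it emits. Conditional on the past, the remaining offsets up to position $n'$ therefore have the product law $\mu$ of the remaining $\nu_i$. Extend $\mu$ indefinitely using the same schedule. The expected progress of the next call toward position $n'$ is at most $\sum_w\mu(w)$, summed over the nodes $w$ of its tree, including the root. We split this sum in two.

First consider nodes with $\mu(w)\le1/(m+1)$. Since $\mathcal E(\epsilon)>0$, a nondegenerate law recurs in the schedule with bounded gaps. Hence $\mu$ decays geometrically along each of the at most $m$ root-to-leaf paths. These nodes contribute at most a constant depending only on $\Pi$ and $\epsilon$.

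The other nodes contribute at most $\mathbb E\tau$, where $\tau$ is the first length at which a $\mu$-random continuation has probability at most $1/(m+1)$. Let $B$ bound $-\log\nu(t)$ and $-\log\nu'(t)$ on their supports. Number positions from the start of the call. The event $\{\tau\ge i\}$ is independent of $t_i$, so
$$
\mathcal E(\epsilon)\,\mathbb E\tau-\log K\le\mathbb E\sum_{i\le\tau}H(\nu_i)=\mathbb E\sum_{i\le\tau}\log\frac1{\nu_i(t_i)}\le\log(m+1)+B.
$$

Each call thus has conditional expected progress at most $(\log(m+1)+C)/\mathcal E(\epsilon)$. Summing over calls, their expected number is at least $n'\mathcal E(\epsilon)/(\log(m+1)+C)$. There are never more than $n$ calls, so inadmissible pairs contribute $o(n)$ to this expectation. Some admissible pair therefore satisfies (ii). ∎

The best guaranteed acceptance length, counting the extra token, is therefore $\log(m+1)/\mathcal E(\epsilon)+O(1)$.

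With a budget of $N$ nodes instead, it is $(1+o(1))\log N/\mathcal E(\epsilon)$ as $N\to\infty$. The upper bound holds because such a tree has at most $N$ leaves. For the lower bound, cut the trees in (i) at depth $L=\lceil\log^2N\rceil$ and take $m=\lfloor N/L\rfloor$. At most $n/L$ calls reach the cut.

**Example.** Let $K=2$ and $\Pi=\{(1-\delta,\delta)\}$ with $0<\delta<1/2$. Write $h$ for binary entropy and $x*\delta:=x(1-\delta)+(1-x)\delta$. Then
$$
\Psi_\Pi(1-x,x)=h\bigl(\min(x,\tfrac12)*\delta\bigr)-h(\delta).
$$
Wyner and Ziv (1973) proved that $v\mapsto h(h^{-1}(v)*\delta)$ is convex, so mixing does not help in (9). For $\epsilon\le\log2-h(\delta)$, we obtain $\mathcal E(\epsilon)=h(x)$, where $x\le1/2$ solves $h(x*\delta)=h(\delta)+\epsilon$.

In particular, $\mathcal E(\epsilon)\to0$ as $\epsilon\to0$. The cross-entropy that governs probability-ranked trees behaves differently. On the greedy output it equals $-\log(1-\delta)>0$ even for an exact drafter.

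## 8 Conclusion

We extended the exact one-step certificates to draft trees of any depth and identified an optimal dynamic builder. Adaptivity is worth at most a logarithmic factor in tolerated divergence, and we found that factor up to an additive constant. For greedy acceptance, we also determined the order of the loss from not knowing the target, and the best speed that an average KL bound guarantees.

Three questions remain. The recursion (4) ranges over integer compositions, and we do not know whether it can be evaluated in polynomial time, although the beam does not need its value. For relaxed verifiers that search every branch, our certificates are sufficient but need not be exact. Finally, our guarantees are worst-case, and we have not measured how the score performs on trained models.

## A Appendix

### A.1 Bounds for $\phi$

We set $\phi(0,y)=y$, and $\phi(x,0)=\infty$ for $x>0$.

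**Lemma A.1.** *For non-negative arguments, the following hold.*

*(a) $\phi(x,y)$ is at least each of $(\sqrt x-\sqrt y)^2$, $\ y/2-x$ and $x(\log(x/(ey)))_+$.*

*(b) If $0<y\le x$, then $\phi(x,y)\le(2+\log(x/y))(\sqrt x-\sqrt y)^2$.*

*(c) If $z\ge\max(x,b)$, then $\phi(x,z)\le2(\sqrt b-\sqrt x)_+^2+z-b$.*

*(d) If $x$ is a probability vector and $z$ is a vector with sum $Z>0$, then $\mathrm{KL}(x\Vert z/Z)\le\sum_k\phi(x(k),z(k))$, with equality when $Z=1$.*

*Proof.* The cases $x=0$ and $y=0$ are immediate. Otherwise put $s:=\sqrt{y/x}$, so that $\phi(x,y)/x=s^2-1-2\log s$.

(a) The first bound is $\log s\le s-1$. The second follows from $x\log(x/y)\ge-y/e$. The third follows from $\phi(x,y)=x\log(x/(ey))+y$ and $\phi\ge0$.

(b) The claim rearranges to $-2s(2-s)\log s\le(1-s)(3-s)$. For $s\le1$ we have $-2s\log s\le1-s^2$. It therefore suffices that $(1+s)(2-s)\le3-s$, which is $(1-s)^2\ge0$.

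(c) The function $s^2-4s+3+2\log s$ vanishes at $1$ and has derivative $2(s-1)^2/s\ge0$. Hence $\phi(x,y)\le2(\sqrt y-\sqrt x)^2$ for $y\ge x$. Apply this with $y=\max(x,b)$, and use $\partial\phi/\partial y\le1$ to pass from $y$ to $z$.

(d) The right side minus the left side is $Z-1-\log Z\ge0$, unless both are infinite. ∎

### A.2 A Lemma for the Construction

**Lemma A.2.** *For $x=\pi^{[t]}$, each of the sums*
$$
\sum_k\bigl(\sqrt{x(k)}-\sqrt{\pi(k)}\bigr)_+^2,\qquad \sum_k\bigl(\sqrt{\pi(k)}-\sqrt{x(k)}\bigr)_+^2
$$
*is at most $\rho(t)/\log2$.*

*Proof.* Assume $t\ge1$. For $b\ge b'\ge0$, put $r:=(b+b')/2$ and $G(b,b'):=\phi(b,r)+\phi(b',r)$. This is the two-token cost of Sharma (2026). We first show that
$$
G(b,b')\ge(\log2)(\sqrt b-\sqrt{b'})^2. \tag{10}
$$
By homogeneity, take $b=1+s$ and $b'=1-s$ with $s\in[0,1]$. Half the difference of the two sides is a function $f$ with $f(0)=f'(0)=f(1)=0$ and
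$$
f''(s)=(1-s^2)^{-3/2}\bigl(\sqrt{1-s^2}-\log2\bigr).
$$
Thus $f$ is first convex and then concave, and the boundary values force $f\ge0$.

Next, let $l\le a<k\le a+t$. In $\pi^{[t]}$, the entry $\pi(k)$ precedes $\pi(l)$, so a sorted $u$ assigns their positions values $y\ge y'$, respectively. Put $r:=(\pi(l)+\pi(k))/2$. If $r>0$, convexity of $\phi$ in its second argument gives
$$
\phi(\pi(k),y)+\phi(\pi(l),y')\ge G(\pi(l),\pi(k))+\Bigl(1-\frac{\pi(k)}r\Bigr)(y-y')\ge G(\pi(l),\pi(k)).
$$
If $r=0$, the conclusion is trivial. By (10), every family of disjoint pairs $(l,k)$ of this kind satisfies
$$
\sum_{(l,k)}\bigl(\sqrt{\pi(l)}-\sqrt{\pi(k)}\bigr)^2\le\frac{\rho(t)}{\log2}. \tag{11}
$$

The two sums in the statement equal
$$
\sum_{j=1}^a\bigl(\sqrt{\pi(j)}-\sqrt{\pi(j+t)}\bigr)^2\quad\text{and}\quad\sum_{j=1}^t\bigl(\sqrt{\pi(j)}-\sqrt{\pi(j+a)}\bigr)^2.
$$
Group the terms of the first by $j$ modulo $t$, and those of the second by $j$ modulo $a$. Within a group the differences are non-negative, so the sum of their squares is at most the square of their telescoping sum. That sum runs from an index $l\le a$ to an index $k\in(a,a+t]$. Different residue classes give disjoint pairs, so (11) bounds each of the two sums. ∎
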